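# A Min-Max Formula for the Cover Time of Reversible and Fast-Mixing Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that follows a fixed policy and needs a sample from every state must wait for the cover time of a Markov chain. We attach to each irreducible chain on $n$ states an explicit min-max value $\Gamma^*$, built from the diagonals of $\lceil\log n\rceil$ resolvent matrices. For every reversible chain we prove

$$\left|\sqrt{t_{cov}}-\Gamma^*\right|\le C\sqrt{t_{hit}},$$

where $t_{cov}$ and $t_{hit}$ are the worst-case expected cover and hitting times and $C$ is universal. This gives the cover time with its exact leading constant whenever $t_{hit}=o(t_{cov})$. The upper bound on $t_{cov}$ holds without reversibility. The lower bound holds for every aperiodic chain if the error is enlarged to $C\sqrt{t_{hit}\log(2t_{mix})}$, where $t_{mix}$ is the mixing time. The formula also gives the expected maximum of the Gaussian free field on any finite connected network, up to a constant times the square root of the resistance diameter. For reversible chains, a deterministic algorithm attains the same accuracy with $O(\log^2 n)$ matrix inversions.

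**Keywords:** cover time, Markov chain, min-max duality, Gaussian free field, majorizing measure, multiplicative weights

## 1. Introduction

Learning along a single trajectory often requires waiting until all states have been seen. The primal-dual method of Gong and Wang (2020), for example, makes one update per cover time, and its regret bound is proportional to the worst cover time over policies. They estimate that quantity by the inequality $t_{cov}\le t_{hit}(1+\log n)$ of Matthews (1988), which can lose a factor of order $\log n$. We ask what the cover time actually is, leading constant included, as an explicit function of the transition matrix.

The general theory concerns reversible chains. Kahn et al. (2000) determined $t_{cov}$ within a factor $O((\log\log n)^2)$. Ding, Lee and Peres (2012) determined it within a universal constant factor, using the majorizing measure theorem of Talagrand (1987). When $t_{hit}=o(t_{cov})$, the cover time is asymptotic to a normalized square of the expected maximum of the Gaussian free field. Ding (2014) proved this for trees and bounded-degree graphs, and Zhai (2018) proved it in general.

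The Gaussian maximum then remains to be evaluated, and majorizing measures lose a constant factor. Leading constants have been found for particular geometries, such as regular trees (Aldous, 1991) and the planar lattice (Bolthausen et al., 2001; Dembo et al., 2004). Meka (2015) approximates any Gaussian maximum deterministically to a fixed relative accuracy, in polynomial time whose exponent grows with the accuracy.

We give one formula that covers all reversible chains. A first player chooses where to kill the chain, and a second player chooses a target state. The payoff records how the time spent at the target decreases as the killing rate grows. It has the convex-hull form known from Derrida's generalized random energy model (Derrida, 1985; Bovier and Kurkova, 2004). That model is defined on a tree, whereas we assume no hierarchy, symmetry or degree bound.

The contributions are as follows.

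- For reversible chains we obtain a majorizing measure theorem with multiplicative constant one and additive error $O(\sqrt{t_{hit}})$. To our knowledge, no explicit formula of this accuracy was known for general graphs.
- The upper bound holds for every irreducible chain, and hence for every stationary policy of an ergodic Markov decision process (MDP). Its proof uses no Gaussian process.
- The main structural fact is that a chain killed at total rate $\lambda$ has only about $\lambda t_{hit}$ distinguishable exit distributions, however many states it has. We derive this from Aldous's occupation identity and an entropy argument.

## 2. Preliminaries

### 2.1. Cover Time of a Policy

Let $P$ be an irreducible transition matrix on a set $\mathcal S$ of $n\ge2$ states, with stationary distribution $\nu$. In an ergodic MDP, $P$ is the matrix $P^\pi$ of a stationary policy. Let $T_y=\min\{t\ge0: X_t=y\}$, $H(x,y)=\mathbf E_xT_y$ and $\tau_{cov}=\max_yT_y$. Define

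$$t_{hit}=\max_{x,y}H(x,y),\qquad t_{cov}=\max_x\mathbf E_x\tau_{cov}.$$

If $P$ is aperiodic, $t_{mix}$ is the least $t\ge1$ such that $\max_x\|P^t(x,\cdot)-\nu\|_{TV}\le1/4$. Put

$$B=\operatorname{diag}(\nu)(I-P).$$

The rows and columns of $B$ sum to zero, and the chain is reversible exactly when $B$ is symmetric. In that case the *Gaussian free field* pinned at a state $o$ is the centered Gaussian vector $\phi$ with $\phi_o=0$ and $\mathbf E(\phi_x-\phi_y)^2=H(x,y)+H(y,x)$. It is the free field of the network with conductances $-B_{xy}$. Up to scaling, every finite connected network arises this way.

Logarithms are natural. The letters $c,C$ denote positive universal constants that may change between occurrences.

### 2.2. Min-Max Formulation

Let $J=\lceil\log n\rceil$. A *profile* is a sequence $r_0\ge r_1\ge\dots\ge r_J=0$. Let $\check r$ be its greatest convex minorant, and define

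$$\Gamma(r)=\sum_{j=1}^J\sqrt{\check r_{j-1}-\check r_j}.\tag{1}$$

Fix a time scale $D\ge t_{hit}$. Unless stated otherwise, $D=t_{hit}$. For a probability vector $\mu$ on $\mathcal S$, set

$$\lambda_j=e^j/D,\qquad G_j=\big(B+\lambda_j\operatorname{diag}(\mu)\big)^{-1}\quad(0\le j<J),\qquad G_J=0.\tag{2}$$

Run the chain in continuous time and kill it at rate $\lambda_j\mu_z/\nu_z$ while it is at $z$. Then $\nu_yG_j(x,y)$ is the expected time spent at $y$, starting from $x$.

**Definition 1 (Min-Max Value)** *Let $\Gamma_\mu(y)$ be the value of (1) for the profile $r_j=G_j(y,y)$, and let*

$$\Gamma^*=\min_\mu\max_{y\in\mathcal S}\Gamma_\mu(y).\tag{3}$$

The minimum exists because $\Gamma_\mu(y)$ is continuous in $\mu$.

## 3. A Multiplicative-Weights Algorithm

We do not need to solve (3) exactly. The analysis gives two certificates.

**Lower certificates.** Suppose that the chain is reversible and that $\Gamma_\mu\ge\gamma$ on a set of $\mu$-mass at least $1/4$. Then $\sqrt{t_{cov}}\ge\gamma-C\sqrt D$.

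**Upper certificates.** Suppose that, for a list of measures $\mu_k$, every state satisfies $\Gamma_{\mu_k}(y)\le\gamma$ for at least half of the indices $k$. Then $\sqrt{t_{cov}}\le\gamma+C\sqrt D$.

Reweighting as in boosting (Freund and Schapire, 1997) produces both certificates with the same $\gamma$.

> **Algorithm 1: Cover Time by Reweighting**
>
> **Input:** irreducible transition matrix $P$
>
> Compute $\nu$ and $t_{hit}$. Give each state weight 1.
>
> **for** $k=1,\dots,9J$ **do**
> 1. Normalize the weights to a probability vector $\mu_k$.
> 2. Compute $\Gamma_{\mu_k}(y)$ for all $y$ from (1) and (2).
> 3. Let $\gamma_k$ be the least number with $\mu_k\{y:\Gamma_{\mu_k}(y)>\gamma_k\}\le1/4$.
> 4. Double the weight of every $y$ with $\Gamma_{\mu_k}(y)>\gamma_k$.
>
> **Output:** $\hat\Gamma=\max_k\gamma_k$

The algorithm inverts $O(\log^2n)$ matrices of order $n$. It uses $O(n^3\log^2n)$ real arithmetic operations, counting square roots.

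## 4. Cover Time Analysis

### 4.1. Main Result

**Theorem 2** *Let $P$ be a finite irreducible chain.*

*(a) We have $\sqrt{t_{cov}}\le\Gamma^*+C\sqrt{t_{hit}}$.*

*(b) If $P$ is reversible, then $\sqrt{t_{cov}}\ge\Gamma^*-C\sqrt{t_{hit}}$.*

*(c) If $P$ is aperiodic, then $\sqrt{t_{cov}}\ge\Gamma^*-C\sqrt{t_{hit}\log(2t_{mix})}$.*

*Parts (a) and (b) also hold with the output $\hat\Gamma$ of Algorithm 1 in place of $\Gamma^*$.*

Thus $t_{cov}=(1+o(1))(\Gamma^*)^2$ for reversible chains with $t_{hit}=o(t_{cov})$, and for aperiodic chains with $t_{hit}\log(2t_{mix})=o(t_{cov})$.

For an ergodic MDP, let $t^*_{cov},t^*_{hit},t^*_{mix}$ be the suprema over stationary policies. Parts (a) and (c) give

$$\Big|\sqrt{t^*_{cov}}-\sup_\pi\Gamma^*(P^\pi)\Big|\le C\sqrt{t^*_{hit}\log(2t^*_{mix})}.$$

**Corollary 3** *(a) The Gaussian free field of an irreducible reversible chain satisfies*

$$\Big|\mathbf E\max_y\phi_y-\sqrt2\,\Gamma^*\Big|\le C\sqrt{t_{hit}}.$$

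*(b) Let $P$ be irreducible, and let $\bar P$ be the average of $P$ and its time reversal. Then*

$$\sqrt{t_{cov}(P)}\le\sqrt{t_{cov}(\bar P)}+C\sqrt{t_{hit}(\bar P)}.$$

As an illustration, take simple random walk on the square two-dimensional torus with $n$ vertices, where $t_{hit}\asymp n\log n$. For uniform $\mu$ the function $\Gamma_\mu$ is constant, so $\mu$ is both a lower and an upper certificate. Summing over the eigenvalues $\beta_k$ of $P$ gives

$$r_j=\sum_k\frac1{1-\beta_k+\lambda_j}=\frac n\pi(J-j)+O\big(n\log\log n+e^{-j}n\log n\big)\qquad(j<J).$$

By Lemma 4 below, $\Gamma(r)\sim\sqrt{n/\pi}\,\log n$. We recover the theorem of Dembo et al. (2004) that $t_{cov}\sim\pi^{-1}n\log^2n$.

The lower bound does need a hypothesis. On the deterministic cycle, $t_{cov}=t_{hit}=n-1$. For any $\mu$, a state with $\mu_y\le1/n$ has $G_j(y,y)\ge(\nu_y+\lambda_j\mu_y)^{-1}\ge n/3$ for all $j<J$. Hence $(\Gamma^*)^2\ge nJ/3$.

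### 4.2. Sketch of the Proof

**Counting exit distributions.** Start the reversed chain at $y$, kill it as in (2), and let $p_j^y$ be the law of its final position. Until the chain is killed, $p_j^{X_t}$ is a martingale, so each move between states with different exit laws reveals information about the final position. Information is revealed at rate at most about $j\lambda_j$. Consequently there are only about $je^j/\rho^2$ exit laws at resolution $\rho$. The leading constant of the formula depends on the exponent in $e^j$ being exactly $j$.

**Detecting an uncovered state.** For each target we build one exponential martingale per level. If the target is uncovered, a weighted sum of their logarithms is large. The martingale at level $j$ is nearly determined by $p_j^y$ and a short list of parameters, so a union bound at that level costs about $j$. Optimizing the weights gives (1). See Appendix B.

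**Finding a high point.** For a reversible chain, the matrices $G_{j-1}-G_j$ are covariances of independent Gaussian fields. In the $j$-th field, a state is noticeably correlated only with a set of $\mu$-mass about $e^{-j}$. A truncated second moment argument then finds a point of height $\sqrt2\,\Gamma_\mu$, up to the allowed error. Zhai's domination theorem turns this into a lower bound on the cover time. See Appendix C.

**Closing the gap.** A fixed-point argument gives a measure supported on the maximizers of its own payoff. For this measure the two bounds agree. Appendix D treats the mixing-time bound, and Appendix E assembles the results.

## 5. Summary

We expressed the cover time of a reversible chain, and the expected maximum of its Gaussian free field, through one min-max problem over killing measures. The error on the square-root scale is $O(\sqrt{t_{hit}})$. Up to that error, the same value bounds the cover time of every irreducible chain. It is also asymptotically exact for aperiodic chains with $t_{hit}\log(2t_{mix})=o(t_{cov})$. We do not determine the leading constant when $t_{cov}\asymp t_{hit}$, or for general slowly mixing nonreversible chains.

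## Appendix A. Notations and Basic Facts

For a profile $r$, write $\sigma_j^2=r_{j-1}-r_j$ and $s_j=\check r_{j-1}-\check r_j$. The $s_j$ are nonincreasing and sum to $r_0$. A *segment* is a maximal interval of indices on which $s_j$ is constant. Since $r=\check r$ at the vertices of the minorant, $\sigma_j^2$ and $s_j$ have the same sum over each segment.

**Lemma 4** *For every profile,*

$$\Gamma(r)=\max\Big\{\sum_j\alpha_j\sigma_j:\ \alpha\ge0,\ \sum_{i\le j}\alpha_i^2\le j\ \text{ for all }j\Big\}.\tag{4}$$

*Moreover, $\Gamma(r+r')\le\Gamma(r)+\Gamma(r')$, and $r\le r'$ implies $\Gamma(r)\le\Gamma(r')$.*

**Proof** By continuity we may assume $r_{J-1}>0$, so that all $s_j>0$. Let $\alpha$ be feasible and let $0<u_1\le\dots\le u_J$. The arithmetic-geometric mean inequality and summation by parts give

$$\sum_j\alpha_j\sigma_j\le\frac12\sum_j\Big(u_j\sigma_j^2+\frac{\alpha_j^2}{u_j}\Big)\le\frac12\sum_j\Big(u_j\sigma_j^2+\frac1{u_j}\Big).$$

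The choice $\alpha_j=\sigma_j/\sqrt{s_j}$ is feasible because $r\ge\check r$. With $u_j=s_j^{-1/2}$, both ends equal $\Gamma(r)$. This proves (4), which implies subadditivity.

It also shows that $\Gamma(r)$ is the minimum over $u$ of the right side. With $u_0=0$, we have $\sum_ju_j\sigma_j^2=\sum_{i<J}(u_{i+1}-u_i)r_i$, which is monotone in $r$. ∎

**Normalization.** In Appendices A–C the chain runs in continuous time, which preserves expected hitting and cover times. We measure time in units of $3D$. This multiplies $B$ by $3D$ and gives

$$H\le1/3,\qquad\lambda_j=3e^j.$$

An additive constant in a bound for $\sqrt{t_{cov}}$, $\Gamma$ or $\mathbf E\max\phi$ then stands for $C\sqrt D$ in the original units.

The local time is $L_t(x)=\nu_x^{-1}\int_0^t\mathbb 1\{X_s=x\}\,ds$. Quotients of vectors are taken entrywise. Define

$$p_j^y=\lambda_j\operatorname{diag}(\mu)G_j(\cdot,y)\quad(j<J),\qquad p_J^y=\delta_y.$$

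The reversed chain has matrix $B^\top$. So for $j<J$, the vector $p_j^y$ is the law of the position at which the reversed chain, started at $y$, is killed.

Part (i) of the next lemma is a form of Aldous's occupation identity (Aldous and Fill, 2002). Part (ii) uses the martingale of Donsker and Varadhan (1975).

**Lemma 5** *Let $\theta$ be an integrable, possibly randomized, stopping time.*

*(i) $\mathbf EL_\theta(x)=\mathbf E\theta+\mathbf EH(X_\theta,x)-\mathbf EH(X_0,x)$.*

*(ii) For every positive vector $g$, $\ \mathbf E\exp\langle Bg,L_\theta/g\rangle\le\max g/\min g$.*

*(iii) $BG_j(\cdot,y)=\delta_y-p_j^y$ and $0\le G_j(x,y)\le G_j(y,y)\le1$. In particular, $p_j^y\le\lambda_j\mu$ for $j<J$.*

*(iv) For $1\le j<J$, $\ (G_{j-1}-G_j)(\cdot,y)=(1-e^{-1})G_{j-1}p_j^y\ge0$. For $i\le j<J$, $\ \|p_i^y-p_i^z\|_1\le\|p_j^y-p_j^z\|_1$.*

**Proof** The generator is $-\operatorname{diag}(\nu)^{-1}B$. We have $BH(\cdot,x)=\nu-\delta_x$: this is the hitting time equation away from $x$, and both sides sum to zero. Hence $H(X_t,x)+t-L_t(x)$ is a martingale, which gives (i). The process $g(X_t)\exp\langle Bg,L_t/g\rangle$ is a positive martingale, which gives (ii).

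The identity in (iii) follows from (2), and $G_j(x,y)\le G_j(y,y)$ is the strong Markov property. Let $\zeta$ be the killing time at level 0. Then $\mathbf E\langle\mu,L_\zeta\rangle=1/\lambda_0=1/3$. Applying (i) twice gives first $\mathbf E\zeta\le2/3$ and then $G_0\le1$.

For (iv), use the resolvent identity

$$G_i(\cdot,y)=G_j(\cdot,y)+(1-\lambda_i/\lambda_j)\,G_ip_j^y.$$

It gives the first claim and also $G_j\le G_0$. Multiplying it by $\lambda_i\operatorname{diag}(\mu)$ shows that $p_i^y$ is the image of $p_j^y$ under a column-stochastic matrix that does not depend on $y$. Such a matrix contracts the $\ell_1$ norm. ∎

## Appendix B. Upper Bound for Arbitrary Chains

**Theorem 6** *Let $P$ be irreducible, let $\gamma\ge0$, and let $\mu_1,\dots,\mu_N$ be probability vectors. Suppose every state $y$ satisfies $\Gamma_{\mu_k}(y)\le\gamma$ for at least half of the indices $k$. Then $\sqrt{t_{cov}}\le\gamma+C$.*

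The proof uses three lemmas. The first is in the spirit of the entropy method for harmonic functions (Benjamini et al., 2015).

**Lemma 7** *Let $j<J$ and $0<\rho\le1$. Suppose $\|p_j^y-p_j^z\|_1\ge\rho$ for all distinct $y,z\in A$. Then $|A|\le8\rho^{-2}\lambda_j\log\lambda_j$.*

**Proof** Assume $|A|\ge2$, drop the index $j$, and work with the reversed chain. From $y\in A$, run it without killing until the time $\theta$ at which it reaches $A\setminus\{y\}$. Let $\Pi(y,z)=\mathbf P_y(X_\theta=z)$. Let $q$ be the invariant measure of $\Pi$, normalized by $\sum_yq_y\mathbf E_y\theta=1$. Lemma 5(i), applied to the reversed chain, gives

$$\sum_{y\in A}q_y\mathbf E_yL_\theta(x)=1\qquad(x\in\mathcal S).\tag{5}$$

For $x\in A$ only the term $y=x$ contributes. The number $\mathbf E_xL_\theta(x)$ is a diagonal entry of the inverse of a principal submatrix of $B^\top$. It is therefore the same for the forward chain, and it is at most 1 by Lemma 5(i). Thus $q_x\ge1$.

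Let $\epsilon_y$ be the probability that killing would occur before $\theta$. Then $\epsilon_y\le\lambda\mathbf E_y\langle\mu,L_\theta\rangle$, so (5) gives $\sum_yq_y\epsilon_y\le\lambda$. By the strong Markov property,

$$\Big\|p^y-\sum_z\Pi(y,z)p^z\Big\|_1\le2\epsilon_y.$$

Put $\bar p^y=(p^y+\mu)/2$. On the support of $\mu$ we have $|\log(\bar p^y/\mu)|\le\log\lambda$. Also,

$$D_{KL}(\bar p^z\|\mu)-D_{KL}(\bar p^y\|\mu)=\tfrac12\big\langle p^z-p^y,\log(\bar p^y/\mu)\big\rangle+D_{KL}(\bar p^z\|\bar p^y).$$

For $z\ne y$ the last term is at least $\rho^2/8$, by Pinsker's inequality. Multiply by $q_y\Pi(y,z)$ and sum over $y,z$. The left side vanishes by invariance, so $0\ge-\lambda\log\lambda+|A|\rho^2/8$. ∎

**Lemma 8** *There is a universal $C_1$ with the following property. For every profile with $r_0\le1$ and $r_{J-1}>0$, there are integers $1\le u_1\le\dots\le u_J$ such that*

$$\sum_ju_j\sigma_j^2\le\Gamma(r)+C_1,\qquad\sum_j\frac1{u_j}\le\Gamma(r)+C_1.$$

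*Moreover, for each $j$ we have $j\le u_j^2$, and $u_1,\dots,u_j$ take at most $u_j^{2/3}$ distinct values.*

**Proof** We have $s_j\le1/j$. For $l\ge1$, group the indices with $l^{3/2}\le s_j^{-1/2}<(l+1)^{3/2}$. Each group is a union of consecutive segments. Let $\bar s_j$ be the average of $s$ over the group of $j$, and set $u_j=\lceil\bar s_j^{-1/2}\rceil$.

The sequence $\bar s$ is nonincreasing with sum at most 1, so $u_j\ge\sqrt j$. If $j$ lies in group $l$, then $l\le u_j^{2/3}$. This bounds the number of values.

In group $l$ we have $|s_j/\bar s_j-1|\le C/l\le Cs_j^{1/3}$. Therefore

$$\sum_j\big(\sqrt{\bar s_j}-\sqrt{s_j}\big)=\sum_j\frac{(\sqrt{\bar s_j}-\sqrt{s_j})^2}{2\sqrt{\bar s_j}}\le C\sum_js_j^{7/6}\le C.$$

The equality holds group by group. Finally, $\sum_j1/u_j\le\sum_j\sqrt{\bar s_j}$. Since $\sigma_j^2$ and $\bar s_j$ have the same sum over each group, we also have $\sum_ju_j\sigma_j^2\le\sum_j\sqrt{\bar s_j}+1$. ∎

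**Lemma 9** *Suppose $a=\sqrt{t_{cov}}\ge1$. Write $\tau=\tau_{cov}$ and*

$$W(x)=\frac{|L_\tau(x)-\tau|}{a}+\frac{\tau}{a^2}.$$

*Then $\mathbf P(W(x)>s)\le Ce^{-cs}$ for all $x$ and all $s\ge0$.*

**Proof** Apply Lemma 5(ii) to $g=1+\epsilon H(\cdot,x)$ with $\epsilon=\pm1/a$. Here $2/3\le g\le4/3$, $g(x)=1$ and $\epsilon/g\ge\epsilon-\epsilon^2$. Hence

$$\langle Bg,L_\tau/g\rangle\ge\epsilon(\tau-L_\tau(x))-\tau/a^2.$$

Adding the two signs gives $\mathbf E\exp(W(x)-2\tau/a^2)\le4$. Markov's inequality and the Markov property give $\mathbf P(\tau>2ka^2)\le2^{-k}$ for integers $k\ge0$. The two estimates imply the claim. ∎

**Proof of Theorem 6** We may assume that $a=\sqrt{t_{cov}}\ge\gamma+C_1+1$. Start the chain at a state with $\mathbf E\tau=a^2$. Write $L=L_\tau$, and let $Y=X_\tau$ be the last state covered. Then $L(Y)=0$.

We show that for each $\mu$ there is a random variable $R_\mu\ge0$ with $\mathbf ER_\mu\le C$ such that

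$$\tau/a\le\gamma+R_\mu\qquad\text{on the event }\{\Gamma_\mu(Y)\le\gamma\}.\tag{6}$$

The hypothesis then gives $\tau/a\le\gamma+(2/N)\sum_kR_{\mu_k}$ everywhere, and taking expectations proves the theorem. Fix $\mu$, and let $A=\{y:\Gamma_\mu(y)\le\gamma\}$, which we may assume nonempty.

*Step 1: test functions.* For $y\in A$, let $u=u^y$ be given by Lemma 8 for the profile of $y$. Set $u_0=0$ and $u_{J+1}=\infty$. For $1\le j\le J$ define

$$U_j^y=\sum_{i=1}^ju_i(G_{i-1}-G_i)(\cdot,y),\qquad g_j^y=a-U_j^y,\qquad S_j^y=\langle Bg_j^y,L/g_j^y\rangle.$$

By Lemma 5, $U_j^y$ increases with $j$ and $0\le U_j^y\le u_j$. Furthermore,

$$U_J^y=\sum_{i<J}(u_{i+1}-u_i)G_i(\cdot,y)\le\sum_ju_j\sigma_j^2\le a-1.$$

Thus $g_j^y\ge1$ and $a/g_j^y\le1+u_j\le2u_j$. Lemma 5(ii) and (iii) give

$$\mathbf Ee^{S_j^y}\le2u_j,\qquad Bg_j^y=\sum_{i=0}^{j-1}(u_{i+1}-u_i)p_i^y-u_jp_j^y.\tag{7}$$

*Step 2: the tests detect an uncovered state.* Put $w_j=1/u_j-1/u_{j+1}\ge0$, and expand $\sum_jw_jS_j^y$ using (7). For $1\le i<J$, the coefficient of $p_i^y(x)L(x)$ is

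$$(u_{i+1}-u_i)\sum_{j>i}\frac{w_j}{g_j^y(x)}-\frac{w_iu_i}{g_i^y(x)}\ \ge\ \frac1{g_i^y(x)}\Big(\frac{u_{i+1}-u_i}{u_{i+1}}-w_iu_i\Big)=0.$$

For $i=0$ the coefficient is at least $1/a$. The term $i=J$ vanishes if $L(y)=0$. Since $p_0^y$ is a probability vector bounded by $3\mu$, we obtain

$$\sum_jw_jS_j^y\ge\frac{\langle p_0^y,L\rangle}a\ge\frac\tau a-3\langle\mu,W\rangle\qquad\text{if }L(y)=0.\tag{8}$$

*Step 3: a union bound.* Let $v\ge1$ be an integer and let $1\le j\le\min(J,v^2)$. If $j<J$, partition $\mathcal S$ into cells on which $y\mapsto p_j^y$ has $\ell_1$ diameter at most $v^{-8}$. Applying Lemma 7 to a maximal separated set shows that $Cv^{18}e^j$ cells suffice. If $j=J$, use the $n\le e^J$ singletons.

Give the pair $(y,j)$ a label consisting of $j$, the prefix $(u_1^y,\dots,u_j^y)$, and the cell of $y$ for $v=u_j^y$. A prefix is determined by its distinct values and the last position of each. By Lemma 8 there are at most $(v^3+1)^{v^{2/3}}$ prefixes for given $(j,v)$. Hence there are at most $\exp(j+Cv^{3/4})$ labels for given $(j,v)$.

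For every label that occurs, fix one representative $(z,j)$ with $z\in A$. Define

$$\Xi=\max_{\text{representatives }(z,j)}\big(S_j^z-j-C_2(u_j^z)^{3/4}\big).$$

For a large universal $C_2$, (7) gives

$$\mathbf E\,\Xi_+\le\mathbf Ee^{\Xi}\le\sum_{v\ge1}2v^3e^{(C-C_2)v^{3/4}}\le1.$$

*Step 4: comparison with the representative.* Let $(z,j)$ represent $(y,j)$, and write $v=u_j^y$. If $j=J$, then $z=y$. Otherwise put $g=g_j^y$, $g'=g_j^z$, $\beta=Bg$ and $\beta'=Bg'$. By (7), Lemma 5(iii)–(iv) and $j\le v^2$,

$$\|\beta'\|_1\le2v,\qquad\|\beta-\beta'\|_1\le2v^{-7},\qquad\|g-g'\|_\infty\le v^{-5},\qquad|\beta|,|\beta'|\le6ve^{v^2}\mu.$$

The entries of $\beta-\beta'$ sum to zero, so

$$S_j^y-S_j^z=\Big\langle\beta-\beta',\frac Lg-\frac\tau a\mathbf 1\Big\rangle+\Big\langle\beta',\frac Lg-\frac L{g'}\Big\rangle.$$

Using $a/g,\,a/g'\le2v$ and $L/a^2\le W$, we have entrywise

$$\Big|\frac Lg-\frac\tau a\Big|\le\frac{|L-\tau|}g+\frac{\tau U_j^y}{ag}\le2v^2W,\qquad\Big|\frac Lg-\frac L{g'}\Big|\le4v^{-3}W.$$

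Therefore $|S_j^y-S_j^z|\le\langle m,W\rangle$, where $m=2v^2|\beta-\beta'|+4v^{-3}|\beta'|$. This vector has total mass at most $12v^{-2}$ and satisfies $m\le48v^3e^{v^2}\mu$. Splitting $W$ at $Kv^2$ gives

$$|S_j^y-S_j^z|\le\Xi':=12K+48\sum_{k\ge1}k^3e^{k^2}\big\langle\mu,(W-Kk^2)_+\big\rangle.$$

The variable $\Xi'$ does not depend on $(y,j)$. By Lemma 9, $\mathbf E\,\Xi'\le C$ for a large universal $K$.

*Step 5: conclusion.* The weights satisfy

$$\sum_jw_j\le1,\qquad\sum_jjw_j=\sum_j\frac1{u_j}\le\gamma+C_1,\qquad\sum_jw_ju_j^{3/4}\le\int_1^\infty u^{-5/4}\,du=4.$$

Steps 3 and 4 now give $\sum_jw_jS_j^y\le\gamma+C+\Xi_++\Xi'$ for all $y\in A$ simultaneously. Combining this with (8) at $y=Y$ proves (6), with $R_\mu=C+\Xi_++\Xi'+3\langle\mu,W\rangle$. ∎

## Appendix C. Lower Bound for Reversible Chains

**Theorem 10** *Let $P$ be irreducible and reversible. Suppose $\mu(A)\ge1/4$ and $\Gamma_\mu(y)\ge\gamma$ for all $y\in A$. Then*

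$$\sqrt2\,\gamma-C\le\mathbf E\max_y\phi_y\le\sqrt{2t_{cov}}+C.$$

We use the following published domination theorem.

**Lemma 11 (Zhai, 2018; see also Lupu, 2016)** *Start a reversible chain at $o$, and let $\theta_t=\inf\{s:L_s(o)\ge t\}$ for $t>0$. Let $\phi$ be its Gaussian free field pinned at $o$. Then $(\sqrt{2L_{\theta_t}(y)})_y$ is stochastically dominated, as a vector, by $((\phi_y+\sqrt{2t})_+)_y$.*

The next lemma constructs a change of measure whose partial likelihood ratios are bounded. It confines a Brownian path to a tube of width $t^{1/3}$, the scale familiar from Fang and Zeitouni (2012).

**Lemma 12** *Let $r$ be a profile with $r_0\le1$, and let $\xi_1,\dots,\xi_J$ be independent standard normals. There are a set $I\subseteq\{j:\sigma_j\ge j^{-2}\}$ and a function $f\ge0$ of $(\xi_j)_{j\in I}$ with $\mathbf Ef=1$ such that:*

*(i) $f=0$ unless $|\xi_j|\le Cj^3$ for all $j\in I$;*

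*(ii) $\mathbf E[f\mid\xi_1,\dots,\xi_j]\le\exp(j-j^{2/5}+Cj^{3/8})$ for all $j$;*

*(iii) $\mathbf E\big[f\,\mathbb 1\{\sum_j\sigma_j\xi_j\ge\sqrt2\,\Gamma(r)-C\}\big]\ge1/2$.*

**Proof** *Step 1: the drift.* By (4), there is $\alpha\ge0$ with $\sum_j\alpha_j\sigma_j=\sqrt2\,\Gamma(r)$ and $\omega_j:=\sum_{i\le j}\alpha_i^2\le2j$. Let $\epsilon(s)=\min(1,s^{-3/5})$, and define $b_j\ge0$ by

$$b_j^2=\int_{\omega_{j-1}}^{\omega_j}(1-\epsilon(s))\,ds.$$

If $\alpha_j>0$, the Cauchy–Schwarz inequality gives

$$(\alpha_j-b_j)^2\le\frac{(\alpha_j^2-b_j^2)^2}{\alpha_j^2}\le\int_{\omega_{j-1}}^{\omega_j}\epsilon(s)^2\,ds.$$

Hence $\|\alpha-b\|_2^2\le6$. Let $I$ be the set of $j$ with $\min(b_j,\sigma_j)\ge j^{-2}$, and reset $b_j=0$ outside $I$. Since $\|\sigma\|_2\le1$ and $b_j\le\sqrt{2j}$, the resulting vector satisfies

$$\sum_jb_j\sigma_j\ge\sqrt2\,\Gamma(r)-C,\qquad t_j:=\sum_{i\le j}b_i^2\le2j-2j^{2/5}+2.\tag{9}$$

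*Step 2: the tube.* Cover $[0,t_J]$ by consecutive blocks of lengths $1^2,2^2,3^2,\dots$. In block $l$, condition the displacement of a Brownian motion to stay in $[-l,l]$ and to end in $[-1,1]$. These events are independent, and the $l$-th has probability at least $c/l$ by scaling. Call the conditioned process $V$.

The law of $V$ is symmetric under $V\mapsto-V$. The interval $[0,t]$ meets $O((1+t)^{1/3})$ blocks. Thus $|V_t|\le C(1+t)^{1/3}$, and the law of $V$ on $[0,t]$ has density at most $\exp(C(1+t)^{3/8})$ with respect to Wiener measure.

For $j\in I$ put

$$\tilde\xi_j=b_j+\frac{V_{t_j}-V_{t_{j-1}}}{b_j}.$$

Let $f$ be the density of $(\tilde\xi_j)_{j\in I}$ with respect to the standard Gaussian law. Part (i) follows from $j^{-2}\le b_j\le\sqrt{2j}$.

The marginal density of the coordinates up to $j$ is at most

$$\exp(Cj^{3/8})\exp\Big(\sum_{i\le j}b_i\xi_i-t_j/2\Big).$$

On its support, $\sum_{i\le j}b_i\xi_i\le t_j+Cj^{1/3}$. Together with (9), this proves (ii).

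Under the measure with density $f$, the variable $\sum_j\sigma_j(\xi_j-b_j)$ is symmetric. So (9) also gives (iii). ∎

**Proof of Theorem 10** *Step 1: independent levels.* Since $B$ is symmetric, the matrices $K_j=G_{j-1}-G_j$ are positive semidefinite. Let $\eta_1,\dots,\eta_J$ be independent centered Gaussian fields with these covariances. Their sum $\eta$ has covariance $G_0$.

Write $\eta_j(y)=\sigma_j(y)\xi_j(y)$, where $\sigma_j(y)^2=K_j(y,y)$. For $y\in A$, let $I_y$ and $f_y=f_y(\xi(y))$ be given by Lemma 12 for the profile of $y$.

For a pair $y,z$, let $m(y,z)$ be the largest $j$ with $K_j(y,z)>j^{-12}/2$, or 0 if there is none. Entrywise we have $0\le K_j\le G_{j-1}$. Also $\sum_z\mu_zG_{j-1}(z,y)=1/\lambda_{j-1}\le e^{-j}$. Markov's inequality gives

$$\mu\{z:m(y,z)=j\}\le2j^{12}e^{-j}\qquad(j\ge1).\tag{10}$$

*Step 2: decoupling.* Fix $y,z\in A$ and write $m=m(y,z)$. If $j>m$ and $j\in I_y\cap I_z$, then $\xi_j(y)$ and $\xi_j(z)$ have correlation $0\le\rho\le j^{-8}/2$. Their joint density with respect to the product law is

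$$\frac1{\sqrt{1-\rho^2}}\exp\Big(\frac{2\rho xx'-\rho^2(x^2+x'^2)}{2(1-\rho^2)}\Big).$$

For $|x|,|x'|\le Cj^3$ this is at most $\exp(Cj^{-2})$. Different levels are independent. By Lemma 12(i), we may therefore replace all these pairs by independent pairs at the cost of one constant factor. Integrating out the levels above $m$ and applying Lemma 12(ii) to one of the two factors gives

$$\mathbf E[f_yf_z]\le C\exp(m-m^{2/5}+Cm^{3/8}).\tag{11}$$

*Step 3: the second moment.* With the constant of Lemma 12(iii), let

$$Z=\sum_{y\in A}\mu_yf_y\,\mathbb 1\{\eta(y)\ge\sqrt2\,\gamma-C\}.$$

Then $\mathbf EZ\ge1/8$. By (10), (11) and $2/5>3/8$,

$$\mathbf EZ^2\le C+C\sum_{j\ge1}j^{12}\exp(-j^{2/5}+Cj^{3/8})\le C.$$

Thus $\max_y\eta(y)\ge\sqrt2\,\gamma-C$ with probability at least $(\mathbf EZ)^2/\mathbf EZ^2\ge c$. All variances are at most 1, so Gaussian concentration gives $\mathbf P(\max\eta>\mathbf E\max\eta+s)\le e^{-s^2/2}$. It follows that $\mathbf E\max\eta\ge\sqrt2\,\gamma-C$.

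The matrix $G_0^{-1}-B$ is positive semidefinite, so $\mathbf E(\eta(x)-\eta(y))^2\le\mathbf E(\phi_x-\phi_y)^2$. By the Sudakov–Fernique inequality, $\mathbf E\max\eta\le\mathbf E\max\phi$. This proves the first inequality.

*Step 4: the cover time.* If some state has zero local time at $\theta_t$, then $L_{\tau_{cov}}(o)\ge t$. Hence Lemma 11 gives

$$\mathbf P_o\big(L_{\tau_{cov}}(o)\ge t\big)\ge\mathbf P\big(\min_y\phi_y\le-\sqrt{2t}\big).$$

Integrating over $t$ and using Lemma 5(i), we obtain

$$t_{cov}+\tfrac13\ge\mathbf E_oL_{\tau_{cov}}(o)\ge\tfrac12\big(\mathbf E\max_y\phi_y\big)^2.$$

This proves the second inequality. ∎

## Appendix D. Lower Bound in Terms of the Mixing Time

We return to the original time units, with $D=t_{hit}$. We use two standard facts (Levin et al., 2009):

- $\|P^k(x,\cdot)-\nu\|_{TV}\le2^{-\lfloor k/t_{mix}\rfloor}$.
- Matthews's lower bound: $t_{cov}\ge\log|A|\cdot\min_{x\ne y\in A}H(x,y)$ whenever $|A|\ge2$.

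**Proof of Theorem 2(c)** By (4) and Lemma 5(iii), $(\Gamma^*)^2\le3t_{hit}J$. We may therefore assume $t_{mix}\le\sqrt n$. The return time formula gives $t_{hit}\ge n-1$, so $t_{mix}\le2t_{hit}/\sqrt n$.

Put $h_y=\sum_x\nu_xH(x,y)$, and number the states so that $h_1\ge\dots\ge h_n$.

*Step 1: bounding $\Gamma^*$.* Choose a probability vector with $\mu\ge\nu/2$ and $\mu_m\ge c/(m\log^2(m+1))$. Let $\zeta$ be an independent exponential time of rate $\lambda_i/2$. The number of steps before $\zeta$ takes each value with probability at most $\lambda_i$. So the law of $X_\zeta$ is within $2\lambda_it_{mix}$ of $\nu$ in total variation. Killing only at time $\zeta$ can only increase local times, and Lemma 5(i) gives

$$G_i(m,m)\le\mathbf E\zeta+\mathbf E_mH(X_\zeta,m)\le h_m+2t_{hit}e^{-i}+2e^it_{mix}.$$

For $j<J$, take $i=\lfloor j/4\rfloor$ to obtain $G_j(m,m)\le h_m+Ct_{hit}e^{-j/4}$. Since $p_j^m(m)\le1$, we also have $G_j(m,m)\le t_{hit}e^{-j}/\mu_m$. Hence, for some integer $\ell\le\log m+C\sqrt{\log m}+C$,

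$$G_j(m,m)\le h_m\mathbb 1\{j<\ell\}+Ct_{hit}(j+1)^{-4}\qquad(j<J).$$

Apply Lemma 4 to the two profiles on the right, each set to zero at $J$. This gives

$$\Gamma_\mu(m)\le\sqrt{h_m\ell}+C\sqrt{t_{hit}}\sum_{j\ge1}j^{-3/2}\le\sqrt{h_m\log m}+C\sqrt{t_{hit}}.\tag{12}$$

*Step 2: bounding $t_{cov}$.* Work in discrete time and fix $m\ge3$. Put $\epsilon=1/\log m$ and $s=t_{mix}\lceil\log_2(1/\epsilon)\rceil$. By the Markov property at time $s$,

$$H(x,y)\ge h_y-t_{hit}\big(\epsilon+\mathbf P_x(T_y\le s)\big).$$

For each $x$, at most $s/\epsilon$ states $y\ne x$ have $\mathbf P_x(T_y\le s)>\epsilon$. By Turán's theorem there is $A\subseteq\{1,\dots,m\}$ with $|A|\ge m/(1+2s/\epsilon)$ that contains no such pair. Distinct states of $A$ satisfy $H(x,y)\ge h_m-2\epsilon t_{hit}$. Matthews's bound gives

$$h_m\big(\log m-\log t_{mix}-C\sqrt{\log m}\big)\le h_m\log|A|\le t_{cov}+2t_{hit}.$$

Since $h_m\le t_{hit}$, the number $z=\sqrt{h_m\log m}$ satisfies

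$$z^2\le t_{cov}+t_{hit}(2+\log t_{mix})+C\sqrt{t_{hit}}\,z.$$

Thus $z\le\sqrt{t_{cov}}+C\sqrt{t_{hit}\log(2t_{mix})}$. This bound is trivial for $m\le2$. Combining it with (12) completes the proof. ∎

## Appendix E. Closing the Duality Gap

**Proof of Theorem 2(a) and (b)** The argument works for every $D\ge t_{hit}$, with error $C\sqrt D$. Part (a) is Theorem 6 with $N=1$ and a minimizer of (3).

For (b) we use an equalizing measure, a device also used for classical majorizing measures (see Borst et al., 2021). Let

$$d_\mu(y)=\Big(\Gamma_\mu(y)-\sum_z\mu_z\Gamma_\mu(z)\Big)_+.$$

By Brouwer's theorem, the continuous map $\mu\mapsto(\mu+d_\mu)/(1+\|d_\mu\|_1)$ has a fixed point. At that point $d_\mu=\|d_\mu\|_1\,\mu$. Some state in the support of $\mu$ has $d_\mu(y)=0$, so $d_\mu=0$. Hence $\Gamma_\mu$ equals its maximum on the support of $\mu$. That maximum is at least $\Gamma^*$, and Theorem 10 gives

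$$\sqrt2\,\Gamma^*-C\sqrt D\le\mathbf E\max_y\phi_y\le\sqrt{2t_{cov}}+C\sqrt D.\tag{13}$$

This proves (b).

Now consider Algorithm 1. The total weight grows by a factor of at most $5/4$ per round. After $N=9J$ rounds it is at most $n(5/4)^N<2^{N/2}$. So each state is doubled in fewer than half of the rounds, and Theorem 6 applies with $\gamma=\hat\Gamma$.

By the choice of $\gamma_k$, we have $\mu_k\{y:\Gamma_{\mu_k}(y)\ge\gamma_k\}>1/4$. For a reversible chain, Theorem 10 therefore applies in the round where $\gamma_k=\hat\Gamma$. ∎

**Proof of Corollary 3** Part (a) follows from (13) and Theorem 2(a).

For (b), let $M$ be a real matrix whose symmetric part $\bar M$ is positive definite. For any vector $f$, with $h=M^{-1}f$,

$$f^\top M^{-1}f=2f^\top h-h^\top\bar Mh\le f^\top\bar M^{-1}f.\tag{14}$$

The matrix associated with $\bar P$ is the symmetric part of $B$. By Lemma 5(i), the commute time $H(x,y)+H(y,x)$ equals $\mathbf E_xL_{T_y}(x)$. This is the $(x,x)$ entry of the inverse of $B$ with row and column $y$ removed. So (14) gives $t_{hit}(P)\le2t_{hit}(\bar P)$.

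Use $D=2t_{hit}(\bar P)$ for both chains. By (14), each profile of $P$ is bounded by the corresponding profile of $\bar P$. Lemma 4 gives $\Gamma^*(P)\le\Gamma^*(\bar P)$. The upper bound for $P$ and the lower bound for $\bar P$ now yield

$$\sqrt{t_{cov}(P)}\le\Gamma^*(\bar P)+C\sqrt D\le\sqrt{t_{cov}(\bar P)}+C\sqrt{t_{hit}(\bar P)}.$$

∎
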